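\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{\huge \bf A short proof of optimal sum-threshold computation in tree networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a tree network in which each node holds a block of integer measurements, and all nodes must learn, with zero error, in which instances the sum reaches a given threshold. Kowshik and Kumar found the least worst-case number of bits that a deterministic strategy must exchange on each link. We give a shorter proof of their theorem. For two nodes, we draw the possible inputs as red and blue points on a line. The places where the color changes form a fooling set, and the nodes can compute the function by jointly naming one such place per instance. The upper and lower bounds therefore agree before either is evaluated, and no cases arise.

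We then pass to trees by removing one leaf at a time. The proof gives the exact cost on every link for every block length. It also applies to arbitrary finite sets of integers as alphabets, and hence to threshold functions with integer weights.
\end{abstract}

\section{INTRODUCTION}
The nodes of a sensor network often need to share a single decision, such as whether enough of them have detected an event to raise an alarm. This decision is a \textit{sum-threshold} function of the measurements. Communication can be saved by combining data inside the network, and by treating a block of $B$ instances together. Kowshik and Kumar \cite{KK} determined the best possible saving for deterministic zero-error computation on a tree. Suppose that $n$ nodes hold one bit per instance, and that the threshold is $\theta$, with $1\le\theta\le n$. A link with $a$ nodes on its smaller side must carry
\begin{displaymath}
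\log_2 \min\{2\theta+1,\; 2a+2,\; 2(n-\theta)+3\}
\end{displaymath}
bits per instance in the worst case. One strategy meets this bound on all links at once, up to rounding the cost of the block to an integer.

The proof in \cite{KK} rests on a two node problem, for which the two bounds are calculated separately. Achievability is divided into three ranges of $\theta$, each with two choices of the node that starts, and each resulting code is justified by a Kraft sum. The lower bound uses a fooling set, which is checked separately for the two function values and then counted by a generating function, again in three ranges. The answers turn out to coincide.

In Section \ref{sec_two}, we obtain both bounds from one picture. Testing the threshold amounts to comparing a red point with a blue point. Call two adjacent points of different colors a \textit{border}. Distinct blocks of borders need distinct transcripts, and the binary label of a block of borders can itself serve as the transcript. One construction thus handles every threshold and either starting node, with no Kraft sum or generating function to evaluate. The formula is needed only at the end, where it appears as the size of an intersection of two intervals.

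In Section \ref{sec_trees}, we prove the theorem for trees by merging a leaf into its neighbor. This recovers Theorems 1, 3 and 5 of \cite{KK}, the last with a slip in notation corrected. We do not treat the results of \cite{KK} on sum-interval functions or on graphs with cycles.

\section{RELATED WORK}
The two node model and the fooling set method are standard \cite{KN}. Ahlswede and Cai \cite{AC} showed that block computation of the AND of two bits costs $\log_2 3$ bits per instance; see \cite{Tamm} for a survey of related results. Kowshik and Kumar built on their method to treat sum-threshold functions in trees \cite{KK}, \cite{KKlong}, and in collocated networks \cite{KKcoll}. The proof in \cite{KK} is the simplest earlier proof of the tree theorem that we know.

Several of our ingredients come from these sources. Our borders correspond to the columns of the fooling set in \cite{KK}, and our runs to the letters of the reduced alphabet there. Giving shorter codewords to blocks that need longer replies is the idea of \cite{AC} and \cite{KK}, and our messages have the same lengths as in the Kraft-based codes of \cite{KK}. Labeling in order of size is the textbook way to construct a prefix code \cite{CT}, and crossing two inputs is the usual argument for the greater-than function \cite{KN}. Replacing a subtree's data by a representative value is used for directed trees in \cite{KKlong}.

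Our contribution is to build the code out of the fooling set, using only the order of points on a line. This is what removes the case analysis and the separate calculations, and it is also why the alphabets need not be intervals.

\section{The two node problem}\label{sec_two}
Node $i\in\{1,2\}$ holds a block of $B$ measurements from $\{0,\ldots,m_i\}$. Put $n=m_1+m_2$, and fix an integer $\theta$ with $0\le\theta\le n+1$; other thresholds give no new functions. Let $\Pi_\theta$ be $1$ if the sum of its arguments is at least $\theta$, and $0$ otherwise. Both nodes must find $\Pi_\theta(X_1,X_2)$ in all $B$ instances.

Strategies are deterministic, and may use any number of messages. The bits sent so far determine who sends next, or that the exchange is over. Each bit depends on the earlier bits and the sender's block. On every input, each node must recover the function block from its own block and the \textit{transcript}, which is the string of all bits sent. The \textit{cost} of a strategy is the greatest length of a transcript.

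\subsection{Complexity of sum-threshold functions}
Define
\begin{displaymath}
K(m_1,m_2)=\min\{2\theta+1,\,2m_1+2,\,2m_2+2,\,2(n-\theta)+3\}.
\end{displaymath}

\begin{theorem}\label{thm_two}
For every $B\ge1$, the least cost of computing $\Pi_\theta(X_1,X_2)$ is $\lceil B\log_2 K(m_1,m_2)\rceil$. It is attained with one message from each node, and either node may start. In particular, the cost per instance tends to $\log_2 K(m_1,m_2)$.
\end{theorem}

Represent $X_1$ by the \textit{red} point $r=X_1$, and $X_2$ by the \textit{blue} point $b=\theta-\frac12-X_2$. Points of different colors never coincide, and
\begin{displaymath}
\Pi_\theta(X_1,X_2)=1 \quad\Longleftrightarrow\quad b<r.
\end{displaymath}
Draw all possible red and blue points on the real line.

\begin{definition}[Borders and runs]
A \textit{border} is a pair consisting of a red point and a blue point with no colored point between them. A \textit{run} is a maximal set of red points with no blue point between any two of them. A border \textit{belongs} to the run containing its red point.
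\end{definition}

For example, $m_1=5$, $m_2=1$ and $\theta=3$ give three runs and four borders, marked by bars:
\begin{displaymath}
\underset{0}{\mathsf R}\;\;\underset{1}{\mathsf R}\;\big|\;
\underset{1.5}{\mathsf B}\;\big|\;\underset{2}{\mathsf R}\;\big|\;
\underset{2.5}{\mathsf B}\;\big|\;
\underset{3}{\mathsf R}\;\;\underset{4}{\mathsf R}\;\;\underset{5}{\mathsf R}
\end{displaymath}
A run has a border on each side on which there is a blue point, so it has one or two borders. Let $N$ be the total number of borders, and put $L=\lceil B\log_2N\rceil$. We show that the least cost is $L$, and then that $N=K(m_1,m_2)$.

\smallskip\noindent\textbf{Proof of achievability:}
In each instance, take the run containing $r$, and call its border on the side facing $b$ the \textit{target}. This is the left border if $\Pi_\theta=1$, and the right border if $\Pi_\theta=0$. So, given the run, the target and the function value determine each other. The nodes will jointly spell out a label for the block of targets.

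Divide the $N^B$ blocks of borders into groups, according to the block of runs to which they belong. Each run has one or two borders, so the size of each group is a power of two. List the blocks group by group, with larger groups first, and label them $0,1,\ldots,N^B-1$ in binary, using $L$ bits. A group of size $2^w$ starts at a multiple of $2^w$, because $2^w$ divides the size of every earlier group. Its labels are therefore all the $L$-bit strings with a certain prefix of length $L-w$. Since the groups are disjoint, these prefixes form a prefix-free code.

Node 1 sends the prefix for its block of runs. Node 2 compares these runs with its blue points, and so finds the function values and the targets. It replies with the remaining $w$ bits of the label of the target block. Node 1 now knows the targets, and hence the function values. Exactly $L$ bits have been sent.

\smallskip\noindent\textbf{Proof of lower bound:}
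Fix any strategy. Suppose that two inputs $(x,y)$ and $(x',y')$ have the same transcript. By induction on the bits sent, so do the crossed inputs $(x,y')$ and $(x',y)$. Node 1 cannot tell $(x,y')$ from $(x,y)$, and node 2 cannot tell $(x',y)$ from $(x,y)$. Hence the two crossed inputs have the same function block.

Now regard each block of borders as an input. Two distinct such blocks have different borders in some instance, say $(r,b)$ on the left and $(r',b')$ on the right. Then $\max(r,b)\le\min(r',b')$, so
\begin{displaymath}
r<b' \qquad\text{and}\qquad b<r'.
\end{displaymath}
The crossed inputs have function values $0$ and $1$ in that instance, so the two blocks cannot share a transcript. There are thus at least $N^B$ transcripts. As none is a prefix of another, one of them has length at least $L$.

\smallskip\noindent\textbf{Counting the borders:}
We have $r-b=X_1+X_2-\theta+\frac12$. If $X_1+X_2>\theta$, one of the measurements can be lowered by $1$, and if $X_1+X_2<\theta-1$, one can be raised by $1$. Either move gives a colored point strictly between $r$ and $b$. The borders are therefore exactly the pairs with $|r-b|=\frac12$, that is, the segments $[\frac{t-1}2,\frac t2]$, $t\in\mathbb Z$, with both ends colored. The integer end is red, and the other end is blue, precisely when
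\begin{displaymath}
0\le t\le 2m_1+1 \quad\text{and}\quad 2(\theta-m_2)-1\le t\le 2\theta.
\end{displaymath}
The number of such $t$ is one more than the least of the four differences between an upper limit and a lower limit. This is $K(m_1,m_2)$.

Finally, $K$ is symmetric, so exchanging the names of the nodes gives an optimal strategy in which node 2 starts. $\Box$

\section{Computing sum-threshold functions on tree networks}\label{sec_trees}
Let $T=(V,E)$ be a tree in which node $i$ holds $B$ measurements from $\{0,\ldots,m_i\}$. Put $n=\sum_i m_i$, and let $0\le\theta\le n+1$. Every node must compute $\Pi_\theta$ in every instance, with zero error. A node's transmissions are determined by its block and by what it has heard on its own edges. In each time slot, the earlier traffic on an edge determines which endpoint, if either, sends a bit on it. Thus, as with two nodes, silence carries no information.

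For an edge $e$, let $A_e$ be either component of $T-e$, and put
\begin{displaymath}
a_e=\sum_{i\in A_e}m_i,\qquad K_e=K(a_e,\,n-a_e).
\end{displaymath}

\begin{theorem}\label{thm_tree}
Let $B\ge1$. On each edge $e$, every strategy exchanges at least $\lceil B\log_2K_e\rceil$ bits in the worst case. There is a single strategy that exchanges exactly this many bits on every edge, using one message in each direction.
\end{theorem}

\noindent\textbf{Proof:}
For the lower bound, consider the two node problem with ranges $a_e$ and $n-a_e$. Each party splits its measurements, in any fixed way, among the nodes on its side of $e$, and simulates those nodes. The parties exchange only the bits that cross $e$, so Theorem \ref{thm_two} applies.

For achievability, we use induction on $|V|$. A single node needs no communication. Otherwise, let $v$ be a leaf, joined to $u$ by the edge $e$. Take the picture of Section \ref{sec_two} with ranges $m_v$ and $n-m_v$, so that $X_v$ gives the red point and the sum of all other measurements gives the blue point.
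\begin{enumerate}
\item Node $v$ sends $u$ the prefix for its block of runs.
\item In each instance, $u$ adds the leftmost point of the announced run to its own measurement, and $v$ drops out. No blue point lies between that point and $X_v$, so the function value is unchanged.
\item The tree $T-v$, with $m_u$ replaced by $m_u+m_v$, has the same $K_{e'}$ on every remaining edge $e'$. By induction, its nodes compute the function block at the stated costs.
\item Node $u$ now knows the runs and the function values, and hence the targets. It sends $v$ the rest of their label, from which $v$ obtains the function block.
\end{enumerate}
Edge $e$ carries one label, of $\lceil B\log_2K_e\rceil$ bits. Reserving that many slots for each of steps 1 and 4, with unused slots left idle, makes its schedule depend only on its own traffic. $\Box$

\smallskip
Taking every $m_i=1$ gives the Boolean result stated in the introduction, which is Theorem 3 of \cite{KK}. Taking $m_i=l_i-1$ gives Theorem 5 of \cite{KK}, for alphabets of size $l_i$.\footnote{The sums of $l_i$ in that statement should be read as sums of $l_i-1$. As printed, it would give $\log_2 5$ in place of $\log_2 3$ for the AND of two bits.}

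\subsection{Extension to arbitrary integer alphabets}
Suppose that node $i$ draws its measurements from a finite nonempty set $\mathcal X_i\subset\mathbb Z$, and that $\theta$ is any integer. Write $\mathcal X_A$ for the set of possible sums over $A\subseteq V$. Let $N_e$ be the number of borders between the red set $\mathcal X_{A_e}$ and the blue set $\theta-\frac12-\mathcal X_{V\setminus A_e}$. The reflection $p\mapsto\theta-\frac12-p$ shows that $N_e$ does not depend on which side is called $A_e$.

\begin{theorem}
For these alphabets, Theorem \ref{thm_tree} holds with $N_e$ in place of $K_e$.
\end{theorem}

\noindent\textbf{Proof:}
Before the borders were counted, Section \ref{sec_two} used only that the red and blue sets are finite, nonempty and disjoint. The proof of Theorem \ref{thm_tree} then applies, with $u$ taking the alphabet $\mathcal X_u+\mathcal X_v$ in step 3. This preserves the set of possible sums on each side of every remaining edge. $\Box$

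\smallskip
The choice $\mathcal X_i=\{0,c_i\}$ covers Boolean threshold functions with arbitrary integer weights $c_i$.

\section{Concluding Remarks}
We have shown that the worst-case cost of deterministic zero-error sum-threshold computation on a tree link is governed by the number of color changes in a row of red and blue points. Every strategy must distinguish all blocks of borders, and an optimal strategy transmits just the label of one such block. The label splits exactly into a message and a reply because each run has one or two borders. The reply depends only on the runs and the function values, so it can wait until the rest of the tree has finished.

The argument needs the function to be a single comparison across each link, and every link to be a cut. Sum-interval functions and graphs with cycles, respectively, lack these properties in general.

\end{document}
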